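# Logarithmic mixing and almost linear cost for series-by-series MCMC in large, well-specified factor stochastic volatility models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers for the factor stochastic volatility model, including particle samplers, split it into univariate state space models by conditioning on the factors. We study how they scale with the number of series $S$ and the length $T$ when all loadings and volatility parameters are unknown. We assume that the number of factors $K$ is fixed, that $T^\eta\le S\le T/\eta$ for some $\eta>0$, that the volatility parameters have regular priors on compact sets, and that the data come from the model and its prior. For $K\ge2$, schemes that move the factors only by their full conditional and by rescaling, as deep interweaving does, need at least order $S$ iterations to decorrelate, whatever the number of particles. For unrestricted loadings, one extra draw of a $K\times K$ matrix removes this obstacle. With exact block updates and a principal components start, the resulting sampler mixes in $O(\log T)$ iterations with high probability. An implementation with inner Gibbs steps samples the full posterior, to polynomially small total variation error, in $ST^{1+\varepsilon}$ fixed-dimensional operations. If each block is instead updated once by any invariant kernel, such as a PMMH+PG step, the $L^2$ convergence rate is at least a constant times that of the slowest block, up to an explicit additive error.

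## 1 Introduction

This article is about the cost of sampling the joint posterior of the states and parameters of a large factor stochastic volatility (SV) model. Its aim is to find out whether conditioning on the factors really reduces the multivariate problem to univariate ones. It builds on the samplers of Kastner et al. (2017) and Mendes et al. (2014).

Andrieu et al. (2010) proposed the particle marginal Metropolis-Hastings (PMMH) and particle Gibbs (PG) samplers. Mendes et al. combine the two, and take the factor SV model as their main application. They find a filter on the joint state unusable: with 20 series and 5,000 particles, the log-likelihood estimate has variance about 244. They therefore run one filter per series given the factors, and add the deep interweaving step of Kastner et al. On their stock return data, with exact transition densities, the largest integrated autocorrelation time is 13.5 for one series and 20.6 for twenty series with one factor. Their convergence bound cannot explain this, because it loses a factor at every PMMH step and there is one such step per series.

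Later theory does not explain it either. Andrieu et al. (2018) and Karjalainen et al. (2023) bound the mixing time of conditional particle filters in terms of $T$, with strong mixing constants that deteriorate with the state dimension. Finke and Thiery (2023) show that the standard conditional filter needs exponentially many particles in that dimension. Ascolani and Zanella (2024) obtain dimension-free mixing times for hierarchical models, but their global parameter has fixed dimension. Here the shared variable is the factor path, whose dimension $KT$ can far exceed the number of series. Papaspiliopoulos et al. (2020) treat two growing dimensions for Gaussian crossed effects, and Ceriani et al. (2024) study matrix factorization numerically. We know of no published polynomial mixing bound for the factor SV posterior.

We prove four results. They are asymptotic in $T$ and hold with high probability for data generated from the model and its prior. They require fixed $K$, $T^\eta\le S\le T/\eta$, and regular compactly supported priors for the volatility parameters. The first three concern a sampler for unrestricted loadings with one additional move, in which a linear transformation of the factors is generated with their volatilities integrated out.

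1. With exact block updates and a principal components start, the sampler mixes in $O(\log T)$ iterations.
2. It can be implemented in $ST^{1+\varepsilon}$ fixed-dimensional operations. This is optimal up to $T^\varepsilon$, since one draw has more than $ST$ coordinates.
3. With one PMMH+PG update per block, it inherits the $L^2$ rate of the slowest block, up to a constant free of $S$ and $T$ and an additive error.
4. With $K\ge2$, deep interweaving cannot replace the additional move. Decorrelation then takes at least order $S$ iterations.

The volatilities are unbounded Gaussian autoregressions, and we assume no strong mixing condition.

The proof describes the factors by their column space. In these coordinates the posterior, with the volatilities integrated out, is strongly log-concave near the generating values. We show that the chain stays in this neighbourhood and contracts relative entropy there at a constant rate. Localizing MCMC by posterior asymptotics goes back to Belloni and Chernozhukov (2009). The entropy step adapts the two-scale method of Grunewald et al. (2009); a related argument is applied to data augmentation in arXiv:2612.29319.

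Section 2 describes the model and the sampler. Section 3 states the results and Section 4 discusses their scope. The supplement contains all proofs.

## 2 The sampling scheme for the factor SV model

### 2.1 The model

For $s\le S$, $t\le T$ and $k\le K$, let
$$y_{st}=\beta_s^\top f_t+e^{h_{st}/2}\omega_{st},\qquad f_{kt}=e^{\lambda_{kt}/2}\omega^f_{kt},$$
where the $\omega$'s are independent standard normal variables. The paths $h_s$ and $\lambda_k$ are independent stationary Gaussian AR(1) processes. The parameter $\theta_s=(\mu_s,\phi_s,\sigma_s^2)$ gives the mean, autocorrelation and marginal variance of $h_s$. This is the Ornstein-Uhlenbeck specification of Mendes et al., with $\phi=e^{-\alpha}$ and $\sigma^2=\tau^2/(2\alpha)$. The path $\lambda_k$ has mean zero, and $\psi_k$ gives its autocorrelation and variance.

Let $Y$ be the $S\times T$ data matrix, and let $B$ and $F$ have rows $\beta_s^\top$ and $f_t^\top$. The target $\pi$ is the posterior of $(B,\theta,h,F,\psi,\lambda)$.

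**Assumption 1.** The parameters are independent a priori, and $\beta_s\sim N(0,I_K)$. The $\theta_s$ share a positive $C^2$ density on a compact box $\Theta\subset\mathbb R\times(0,1)\times(0,\infty)$. The $\psi_k$ share a positive $C^2$ density on a compact box $\Psi\subset(0,1)\times(0,\infty)$.

**Assumption 2.** $K$ and $\eta\in(0,1)$ are fixed, $T^\eta\le S\le T/\eta$, and the data are generated from the model with parameters drawn from the prior.

### 2.2 The ideal sampling scheme

**Sampling Scheme 1 (Ideal).** Given $F$, an iteration has three steps.

1. (Series) Independently for $s=1,\dots,S$, draw $(\beta_s,\theta_s,h_s)$ from its posterior given $F$.
2. (Factor block) Draw an invertible $K\times K$ matrix $G$, together with $(\psi,\lambda)$, from the density proportional to
$$p(BG^{-1})\;p(FG^\top,\lambda\mid\psi)\;p(\psi)\;|\det G|^{T-S-K}.\tag{1}$$
Set $B\leftarrow BG^{-1}$ and $F\leftarrow FG^\top$.
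3. (Factors) Draw $F$ from its Gaussian full conditional.

The starting value is $\hat F=Y^\top\hat B/S$, where the columns of $\hat B/\sqrt S$ are the $K$ leading orthonormal eigenvectors of $YY^\top$.

**Remark 1.** Step 2 leaves $BF^\top$ unchanged. It is a group move in the sense of Liu and Sabatti (2000), and Section S3 shows that it is a Gibbs step in suitable coordinates. Kastner et al. (2017) and Ma and Liu (2020) use scaling moves in factor models, and Liu et al. (1998) use a matrix expansion in the EM algorithm. Our contribution is the analysis of such a move.

### 2.3 The particle sampling scheme

Call the $s$th update in Step 1 *block $s$*, and call Step 2 *block 0*.

**Sampling Scheme 2.** Follow Sampling Scheme 1, but replace the exact draw of each block by one application of a Markov kernel that leaves the block's conditional distribution invariant. Blocks $1,\dots,S$ are still updated independently given $F$.

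**Remark 2.** Block $s\ge1$ is a univariate SV model with covariates $f_t$. A PMMH+PG update that begins by regenerating its particles with a conditional filter is a kernel of the required kind. In block 0, the parameters $(G,\psi)$ can be generated by PMMH, using a product of $K$ univariate likelihood estimates. When $K=1$, the factor updates of Mendes et al., together with deep interweaving and a random sign change, also form a kernel for block 0.

## 3 Convergence and cost

Assumptions 1 and 2 hold throughout. The positive constants $c$ and $C$ depend only on $K$, $\eta$ and the priors.

### 3.1 Mixing time

**Theorem 1.** For every $A>0$ and all sufficiently large $T$, the following holds with probability at least $1-T^{-A}$ over the data. The law $\nu_k$ of Sampling Scheme 1 after $k$ iterations from $\hat F$ satisfies
$$\|\nu_k-\pi\|_{TV}\le T^Ce^{-ck}+T^{-A}\qquad\text{for all }k\ge1.$$

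To measure cost, we count an arithmetic operation as one operation. We also count as one operation a draw from, or a minimization of, an explicit function whose numbers of variables and coefficients depend only on $K$. Computing those coefficients is charged in full.

**Theorem 2.** Fix $A,\varepsilon>0$ and let $T$ be sufficiently large. Sampling Scheme 1, with Steps 1 and 2 carried out by Algorithm S1, can be initialized and run in at most $ST^{1+\varepsilon}$ operations so that, with probability at least $1-T^{-A}$ over the data, the law of its output is within $T^{-A}$ of $\pi$ in total variation.

### 3.2 One particle update per block

A particle kernel need not have a spectral gap on an unbounded state space. We therefore use a weak Poincaré condition, in the spirit of Andrieu et al. (2022). A $\nu$-invariant kernel $P$ has *rate $\gamma\in(0,1]$ with defect $\zeta\ge0$* if
$$\operatorname{Var}_\nu(Pg)\le(1-\gamma)\operatorname{Var}_\nu(g)+\zeta\qquad\text{for all }g\text{ with values in }[0,1].$$

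**Theorem 3.** For every $A>0$ and all sufficiently large $T$, the following holds with probability at least $1-T^{-A}$ over the data. Suppose that every block $s=0,\dots,S$ of Sampling Scheme 2 has rate $\gamma$, with a defect $\zeta_s$ that may depend measurably on the conditioning variables. Put $\zeta=\sum_sE_\pi\zeta_s$. Then the kernel $P$ of the scheme satisfies
$$\operatorname{Var}_\pi(P^kg)\le(1-c\gamma)^k\operatorname{Var}_\pi(g)+C\zeta/\gamma+T^{-A}$$
for all $k$ and all $g$ with values in $[0,1]$.

Comparisons of hybrid and exact Gibbs samplers are known; see Qin et al. (2023). The point here is that the constant lost does not depend on $S$ or $T$.

### 3.3 Deep interweaving with several factors

Let $F_j$ be column $j$ of $F$, and define
$$c_{jk}=\frac{F_j^\top F_k}{|F_j||F_k|},\qquad Z=\Big(T\sum_{j<k}c_{jk}^2\Big)^{1/2},\qquad \chi=\frac Z{1+Z}.$$
The statistic $\chi$ is unaffected by sign or label switching.

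**Theorem 4.** Let $K\ge2$. Let $B$ be unrestricted, or lower triangular with standard normal free entries. Consider any scheme whose iteration consists of Step 3 and a $\pi$-invariant kernel that changes $F$ at most by reordering its columns and multiplying them by nonzero numbers. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $T$ and with probability at least $1-\varepsilon$ over the data, the stationary autocorrelation of $\chi$ at every lag $k$ is at least
$$1-C_\varepsilon k/S.$$

This class contains the factor sampler of Mendes et al. for any number of particles, and the exact shallow and deep interweaving samplers of Kastner et al. It does not contain the sampler of Chib et al. (2006), which draws $B$ with $F$ integrated out.

## 4 Discussion

Mendes et al. recommend integrating out the states when generating parameters that are strongly tied to them. In a large factor model, the directions that cause the slowdown are the $K^2$ linear transformations of the factors. Deep interweaving moves $K$ of them, which is all of them in the one-factor examples of that paper. Once all $K^2$ are moved, the dependence between the series costs only a constant factor in the convergence rate.

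The results have limits. They are asymptotic, and we have not tried to make the constants realistic. They do not cover misspecified data, arbitrary starting values, or autocorrelations tending to one. Theorem 3 reduces the choice of the number of particles to a question about the separate blocks, which we do not answer for any particular filter. The unconditional cost bound in Theorem 2 uses Gibbs steps inside the blocks.

---

# Supplement

Sections S1 to S3 give estimates for the posterior. Sections S4 to S7 prove Theorems 1 to 4 in order.

## S1 Notation and standard inequalities

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. We put $\operatorname{Ent}(g)=E[g\log g]-Eg\log Eg$.

An event holds *with overwhelming probability* (w.o.p.) if, for every $A$, its probability is at least $1-T^{-A}$ for large $T$. We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le T^\varepsilon a$ w.o.p. for every $\varepsilon>0$. By a union bound, such statements hold for all $s$ and $t$ at once. Since $S\ge T^\eta$, any negative power of $S$ absorbs the factor $T^\varepsilon$.

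Some bounds also involve draws made by the sampler. The meaning is then that, on an event of probability at least $1-T^{-A}$ for the data and the generating values, the bound has conditional probability at least $1-T^{-A}$ from every stated starting point.

A density on a convex set is *$\kappa$-log-concave* if its negative logarithm is $\kappa$-strongly convex. We use three standard facts.

**(F1)** A $\kappa$-log-concave law satisfies $\operatorname{Ent}(g)\le(2\kappa)^{-1}E[|\nabla g|^2/g]$ (Bakry-Émery). Multiplying the density by a function with values in $[1/2,1]$ at most doubles this constant (Holley-Stroock). Under a $\kappa$-log-concave law, 1-Lipschitz functions are sub-Gaussian with variance proxy $1/\kappa$, marginals are $\kappa$-log-concave, and the mean squared distance from the mode is at most the dimension divided by $\kappa$.

**(F2)** For $p\ge2$, a sum of $n$ independent centred variables with $L^p$ norms at most $a$ has $L^p$ norm at most $C_pa\sqrt n$ (Marcinkiewicz-Zygmund).

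**(F3)** A smooth function of a standard Gaussian vector satisfies $\|\Phi-E\Phi\|_{L^p}\le C_p\|\nabla\Phi\|_{L^p}$ (Pisier, 1986).

An SV series has the form $r_t=e^{h_t/2}\omega_t$, where $h$ is a $C$-Lipschitz affine image of a standard Gaussian vector. Put $\rho=1+\max_t|r_t|$. Every moment of $\rho$ is $O(T^\varepsilon)$ for all $\varepsilon>0$, so (F3) gives
$$\max_t|\partial_t\Phi(r)|\le\Lambda\rho^C\ \text{ for all }r\quad\Longrightarrow\quad\Phi-E\Phi\prec\Lambda\sqrt T.\tag{S1}$$
The same holds for a function of $K$ independent series.

Stars denote the values that generated the data, and $e_s=y_s-F^*\beta_s^*$. By (F2) and (S1), w.o.p.,
$$\begin{gathered}f_t^*,\ \beta_s^*,\ e_{st}\prec1,\qquad B^{*\top}B^*/S=I+O_\prec(S^{-1/2}),\\ F^{*\top}F^*\succeq cTI,\qquad \textstyle\sum_t|f_t^*|^4\le CT,\qquad |e_s|^2\le CT.\end{gathered}\tag{S2}$$

## S2 The univariate SV likelihood

Let $L(r;\theta)=-\log p(r\mid\theta)$ for a univariate SV series $r\in\mathbb R^T$. Write $w_t=e^{-h_t}$ and $\partial_t=\partial/\partial r_t$. Let $\langle\cdot\rangle$ denote expectation over $h$ given $(r,\theta)$, so that $\partial_tL=r_t\langle w_t\rangle$.

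**Lemma S1.** The following hold uniformly in $T$, $r$ and $\theta\in\Theta\cup(\{0\}\times\Psi)$.

(i) The law of $h$ given $r$ is $c$-log-concave, $|\langle h_t\rangle|\le C\rho^2$, and $\langle w_t^p\rangle\le C_p$ for $p>0$.

(ii) For $j\ge1$ and $j+k\le3$,
$$|\partial_{t_1}\cdots\partial_{t_j}\nabla_\theta^kL|\le C\rho^Ce^{-c\max_{i,l}|t_i-t_l|}.$$
Also $|\nabla_\theta^kL|\le C\rho^CT$ for $1\le k\le3$, and $\sum_{t'}|\partial_{t'}\langle w_t\rangle|+|\nabla_\theta\langle w_t\rangle|\le C\rho^C$.

(iii) For every $q\ge1$, we have $q\sum_t\log_+|r_t|-C_qT\le L\le C(T+|r|^2)$.

(iv) If $r\sim p(\cdot\mid\theta)$, then $E\,\partial_tL=0$, $E\,\nabla_\theta\partial_tL=0$ and $E\,\partial_t\partial_{t'}L=J_t(\theta)1\{t=t'\}$. Here $c\le J_t\le Ew_t$, and $\sum_t|J_t-J|\le C\log^2T$, where $J=J_{\lceil T/2\rceil}$.

*Proof.* (i) Let $Q$ be the prior precision matrix of $h$. It is tridiagonal with nonpositive off-diagonal entries, $Q\succeq cI$, and $(Q^{-1})_{tt'}=\sigma^2\phi^{|t-t'|}$. For later use, allow weights $a_t\in[0,1]$ in the potential
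$$\tfrac12(h-\mu)^\top Q(h-\mu)+\tfrac12\sum_ta_t(h_t+r_t^2w_t).$$
The posterior has $a_t\equiv1$. The Hessian is at least $Q$. Integration by parts gives
$$\langle h_t\rangle-\mu=\tfrac12\sum_{t'}(Q^{-1})_{tt'}\,a_{t'}\big(r_{t'}^2\langle w_{t'}\rangle-1\big)\ge-C.$$
By (F1), $\langle w_t^p\rangle\le C_p$. The same identity then gives $\langle h_t\rangle\le C\rho^2$.

(ii) We use Theorem 2.3 of Menz (2014). It concerns a convex potential whose single-site conditionals have spectral gaps at least $\varrho_t$ and whose mixed second derivatives are bounded by $\kappa_{tt'}$. If the matrix $\mathcal A$ with diagonal $\varrho_t$ and off-diagonal entries $-\kappa_{tt'}$ is positive definite, then
$$|\operatorname{Cov}(g_1,g_2)|\le\sum_{t,t'}(\mathcal A^{-1})_{tt'}\,\|\partial g_1/\partial h_t\|_{L^2}\,\|\partial g_2/\partial h_{t'}\|_{L^2}.\tag{S3}$$
Here we can take $\mathcal A=Q$.

The complete-data log-likelihood is a sum over $t$ of polynomials in $(h_{t-1},h_t,w_t,r_t)$, with coefficients smooth in $\theta$. Each derivative in (ii) is therefore a sum of joint cumulants of at most three such local terms. Their moments, and those of their gradients, are at most $C\rho^C$ by (i). A third cumulant is the covariance of any one term with the product of the other two centred terms. Splitting at the larger gap between the positions and applying (S3) bounds each cumulant by $C\rho^Ce^{-c\ell}$, where $\ell$ is the diameter of its positions. A derivative $\partial_t$ fixes one position at $t$. Summing over the remaining positions proves (ii).

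(iii) The $N(0,e^h)$ density at $r$ is at most $e^{-h/2}$, and at most $C_q|r|^{-q}e^{(q-1)h/2}$. Use the first bound where $|r_t|\le1$ and the second elsewhere, and integrate over the Gaussian prior of $h$. This gives the lower bound. The upper bound is Jensen's inequality.

(iv) The function $L$ is even in each coordinate, which gives all the zero means. Integration by parts gives $J_t=E(\partial_tL)^2$ and $E[r_t\partial_tL]=1$. Hence $J_t\ge1/Er_t^2$. By Jensen's inequality, $J_t\le E[r_t^2w_t^2]=Ew_t$.

Now lower the weights $a_{t'}$ from 1 to 0 for $|t'-t|>\log^2T$. By (S3), this changes $\langle w_t\rangle$ by at most $C\rho^Ce^{-c\log^2T}$. The new value is the conditional mean of $w_t$ given the observations in the window. By stationarity, its joint law with $r_t$ is the same for every $t$ whose window lies in $[1,T]$. There are $O(\log^2T)$ other values of $t$. ∎

## S3 The target density near the generating values

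### S3.1 Coordinates

The following coordinates depend on $F^*$ and are used only in the proofs. Put
$$R=F^\top F^*(F^{*\top}F^*)^{-1},\qquad U=FR^{-\top},\qquad b=BR.$$
Then $BF^\top=bU^\top$, and $U$ lies in the affine space $\mathbb A=\{U:F^{*\top}(U-F^*)=0\}$. We have $dF\,dB\propto|\det R|^{T-K-S}\,dU\,dR\,db$.

Write $u_t$, $b_s$ and $R_k$ for the rows of $U$, $b$ and $R$, as column vectors. Let $\xi_s=(b_s,\theta_s)$ for $s\ge1$ and $\xi_0=(R,\psi)$. The generating values have $U=F^*$, $R=I$ and $b=B^*$. The posterior density of $(U,\xi)$ is proportional to $e^{-V}$, where $V=\sum_{s=0}^SV_s+W$ and
$$\begin{aligned}V_s&=L(y_s-Ub_s;\theta_s)-\log p(\theta_s)\qquad(s\ge1),\\ V_0&=\textstyle\sum_k\{L(UR_k;(0,\psi_k))-\log p(\psi_k)\}-T\log|\det R|,\\ W&=\tfrac12|bR^{-1}|^2+(S+K)\log|\det R|.\end{aligned}$$

Step 1 draws $(\xi_{1:S},h)$ from its full conditional. Step 2 fixes $(U,b)$ and replaces $R$ by $GR$. Comparing with (1) shows that it draws $(\xi_0,\lambda)$ from its full conditional.

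The group $\Gamma$ of signed permutations of the factors preserves $\pi$ and acts on $(\xi_0,\lambda)$ only. Let $d_s(\xi_s)=|\xi_s-\xi_s^*|$ for $s\ge1$, and let $d_0(\xi_0)$ be the distance from $\xi_0$ to $\Gamma\xi_0^*$. Set
$$\delta=S^{-1/4},\qquad \delta_s=S^{-1/16}\ \ (s\ge1),\qquad \delta_0=S^{-1/32},$$
and define the convex sets
$$\mathcal U=\{U\in\mathbb A:\max_t|u_t-f_t^*|\le\delta\},\qquad \Xi_s=\{\xi_s:|\xi_s-\xi_s^*|\le\delta_s\},\qquad \Xi=\prod_{s=0}^S\Xi_s.$$
Volatility parameters are always restricted to $\Theta$ or $\Psi$. We call $F$ *well placed* if $U\in\mathcal U$ and $\|R\|,\|R^{-1}\|\le2$.

The first lemma is a standard principal components calculation; compare Bai (2003).

**Lemma S2.** W.o.p., $\hat F$ is well placed, and so is a draw of $F$ from $\pi$.

*Proof.* Write $YY^\top/T=B^*(F^{*\top}F^*/T)B^{*\top}+\Delta$. The diagonal entries of $\Delta$ are $O_\prec(1)$. Its other entries are $O_\prec(T^{-1/2})$, by (F2) given the volatilities. So each row of $\Delta$ has norm $O_\prec(1)$, and $\|\Delta\|\prec\sqrt S$. The leading $K$ eigenvalues of $YY^\top/T$ are therefore of order $S$, and the others are $O_\prec(\sqrt S)$.

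The eigenvector equation now gives $\hat B=B^*H+O_\prec(S^{-1/2})$ entrywise, for a bounded matrix $H$. Since $\hat B^\top\hat B=SI$, we have $H^\top H=I+O_\prec(S^{-1/2})$. By (F2), $Y^\top B^*/S=F^*+O_\prec(S^{-1/2})$ entrywise. Hence
$$\hat F=F^*H+O_\prec(S^{-1/2})\quad\text{entrywise}.$$
Any matrix of this form has $R^\top=H+O_\prec(S^{-1/2})$ and $u_t=f_t^*+O_\prec(S^{-1/2})$, so it is well placed.

If $F$ is a posterior draw, then $(F,Y)$ has the law of $(F^*,Y)$. The last display thus also holds with $F$ in place of $F^*$ and another nearly orthogonal matrix. Eliminating $\hat F$ shows that $F$ has the same form. ∎

### S3.2 Identification

Up to the prior factor, $\exp\{-V_s(F^*,\xi_s)\}$ is the likelihood of a correctly specified model $P_\xi$ for a series $z_{1:T}$.

- For $s\ge1$, condition on an $F^*$ satisfying (S2). The data are $z_t=e_{st}$. Under $P_\xi$, $z_t$ is $f_t^{*\top}(b_s-\beta_s^*)$ plus SV noise. Put $D(\xi_s)=\log_+|b_s-\beta_s^*|$.
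- For $s=0$, the data are $z_t=f_t^*$. Under $P_\xi$, $z_t=R^{-1}f_t$, where the factors have parameters $\psi$. Let $D(\xi_0)$ be the sum of the absolute logarithms of the singular values of $R$.

**Lemma S3.** In each model, the Fisher information at $\xi_s^*$ is at least $cTI$. For each constant $D_0$, w.o.p.,
$$\int_{D\le D_0,\ d_s>\delta_s/10}e^{V_s(F^*,\xi_s^*)-V_s(F^*,\xi_s)}\,d\xi_s\le e^{-T\delta_s^3}.\tag{S4}$$

*Proof.* Let $\hat m$ collect the time averages of all monomials of degree at most four in $(z_t,z_{t+1})$. For $s\ge1$, include the average of $f_t^*z_t$. Put $m(\xi)=E_\xi\hat m$. We claim that
$$|m(\xi)-m(\xi_s^*)|\ge c(D_0)\,d_s(\xi)\qquad\text{when }D(\xi)\le D_0,\tag{S5}$$
and that the derivative $m'(\xi_s^*)$ has smallest singular value at least $c$.

For a univariate SV series,
$$Ez_t^2=e^{\mu+\sigma^2/2},\qquad Ez_t^4=3e^{2\mu+2\sigma^2},\qquad Ez_t^2z_{t+1}^2=e^{2\mu+\sigma^2(1+\phi)}.\tag{S6}$$
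This map of $\theta$ has a smooth inverse. For $s\ge1$, the mean of the average of $f_t^*z_t$ is a uniformly invertible linear function of $b_s-\beta_s^*$. The three averaged moments differ from (S6) by $O(|b_s-\beta_s^*|^2)$. The claim follows in this case.

For $s=0$ we use the fourth-cumulant argument of independent component analysis (Comon, 1994). By (S6), every factor has positive excess kurtosis $\kappa_k$. Suppose $m(\xi)=m(\xi_0^*)$. After standardizing variances, the mixing matrix is orthogonal, with columns $o_k$, say. Contracting the fourth cumulant tensor twice with a vector $x$ gives
$$\textstyle\sum_k\kappa_k(o_k^\top x)^2o_ko_k^\top=\operatorname{diag}(\kappa_k^*x_k^2).$$
For generic $x$ the right side has distinct eigenvalues, so each $o_k$ is a signed coordinate vector. Up to $\Gamma$, the matrix $R$ is then positive diagonal. Applying (S6) with $\mu=-2\log R_{kk}$ gives $\xi=\xi_0^*$.

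At $R=I$ and for $j\ne k$, the differential of $\operatorname{cum}(z_{jt},z_{kt},z_{kt},z_{kt})$ is a nonzero multiple of $dR_{jk}$. Together with (S6), this shows that $m'(\xi_0^*)$ is injective. Compactness gives the claim uniformly in $\psi^*$.

By (F3), $\operatorname{tr}\operatorname{Var}(\hat m)\le C/T$ at $\xi_s^*$. The Cramér-Rao inequality $|m'v|^2\le\operatorname{tr}\operatorname{Var}(\hat m)\,v^\top\mathcal Iv$ then bounds the information $\mathcal I$ below.

For (S4) we use tests, as in Schwartz (1965). Let $\Lambda=T^\varepsilon$. Define $\tilde m$ like $\hat m$, after multiplying $z_t$ by a Lipschitz cutoff that equals 1 for $|z_t|\le\Lambda$ and 0 for $|z_t|\ge2\Lambda$. Uniformly on $\{D\le D_0\}$, this changes the mean by less than any power of $1/T$. Given the $\omega$'s, $\tilde m$ is $\Lambda^CT^{-1/2}$-Lipschitz in the log-volatilities. Changing one $\omega$ changes it by at most $\Lambda^C/T$.

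Gaussian concentration and the bounded differences inequality therefore give, for small $\varepsilon$,
$$P_\xi\big(|\tilde m-m(\xi)|>c(D_0)\delta_s/20\big)\le C\exp(-T\delta_s^2/\Lambda^{C})\le e^{-2T\delta_s^3}.$$
Let $\mathcal E=\{|\tilde m-m(\xi_s^*)|\le c(D_0)\delta_s/20\}$, which holds w.o.p. By (S5), $P_\xi(\mathcal E)\le e^{-2T\delta_s^3}$ on the domain of (S4). By Fubini's theorem, the integral in (S4) times $1_{\mathcal E}$ has expectation $O(e^{-2T\delta_s^3})$. Markov's inequality finishes the proof. ∎

**Lemma S4.** From any well placed $F$, Step 1 gives $d_s(\xi_s)\le\delta_s/10$ for all $s\ge1$, w.o.p. From any state with $U\in\mathcal U$ and $\xi_s\in\Xi_s$ for all $s\ge1$, Step 2 gives $d_0(\xi_0)\le\delta_0/10$, w.o.p.

*Proof.* The conditional potential of $\xi_s$ is $\bar V_s=V_s+|R^{-\top}b_s|^2/2$ for $s\ge1$, and $\bar V_0=V_0+W$. By Lemma S1(iii), $\bar V_s(\xi_s^*)\le CT$. By Lemma S1(ii), $\bar V_s$ varies by at most 1 within distance $T^{-2}$ of $\xi_s^*$. Thus the normalizing integral is at least $T^{-C}e^{-\bar V_s(\xi_s^*)}$.

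We first show that
$$\bar V_s(\xi_s)\ge T\,D(\xi_s)-CT.\tag{S7}$$
By (S2) and the Paley-Zygmund inequality, for every unit vector $x$ at least $cT$ indices satisfy $|u_t^\top x|\ge c$.

For $s\ge1$, the residual is $e_{st}-u_t^\top(b_s-\beta_s^*)+O_\prec(\delta)$. Take $x$ parallel to $b_s-\beta_s^*$. If $C$ is large, at most half of those indices have $|e_{st}|>C$. Lemma S1(iii) with a large $q$ gives (S7).

For $s=0$, the same argument gives $\sum_kL(UR_k;(0,\psi_k))\ge2KT\log_+\|R\|-CT$. Since $b^\top b\succeq SI/2$, we also have $W\ge-CS$. The identity $2\log_+x-\log x=|\log x|$, applied to the singular values of $R$, gives (S7).

By (S7), the region $D>D_0$ has conditional probability at most $e^{-T}$ for a large constant $D_0$. On $\{D\le D_0\}$, replacing $F^*$ by $U$ changes $V_s$ by $O_\prec(T\delta)$, and $\delta\le\delta_s^4$.

It remains to control $\bar V_s-V_s$. For $s\ge1$ this term is nonnegative, and it is $O_\prec(1)$ at $\xi_s^*$. For $s=0$, put $\Sigma=b^\top b/S=I+O(\delta_1)$. Minimizing $\tfrac12|bR^{-1}|^2+S\log|\det R|$ over $R$ shows that, on $\{D\le D_0\}$,
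$$W(b,R)-W(b,I)\ge-\tfrac S2(\operatorname{tr}\Sigma-K-\log\det\Sigma)-C\ge-CS\delta_1^2\ge-CT\delta_0^4.$$
In both cases, the integrand in (S4) increases by a factor of at most $\exp\{O_\prec(T\delta_s^4)\}$ when $\bar V_s$ replaces $V_s(F^*,\cdot)$. This factor is negligible against $e^{-T\delta_s^3}$. ∎

### S3.3 Curvature

Let $j_t=EJ_t(\theta_1)$ and $\bar w=Ee^{-h_{11}}$, with expectations under the prior. By Lemma S1(iv), $c\le j_t\le\bar w$.

**Lemma S5.** (i) At the generating values, $\sum_{s\ge1}\nabla_{u_t}V_s\prec\sqrt S$, $\nabla_{\xi_s}V_s\prec\sqrt T$, and
$$\sum_{s\ge1}\nabla_{u_t}\nabla_{u_{t'}}V_s=Sj_t1\{t=t'\}I+O_\prec\big(\sqrt S\,e^{-c|t-t'|}\big).$$
The matrix $M$ with blocks $M_{st}=\nabla_{\xi_s}\nabla_{u_t}V_s$, for $s\ge1$, has entries $O_\prec(1)$. Its operator norm on the tangent space of $\mathbb A$ is $O_\prec(S^{1/4}T^{1/2})$.

(ii) W.o.p., throughout $\mathcal U\times\Xi$, we have $\nabla^2_{\xi_s}V_s\succeq cTI$ for every $s$, and the mixed $(U,\xi)$ block of $\nabla^2V$ has norm $o(\sqrt{ST})$. The density proportional to $e^{-V}$ on $\mathcal U\times\Xi$ is $c$-log-concave in the variables $(\sqrt S\,U,\sqrt T\,\xi)$.

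*Proof.* (i) Evaluate derivatives of $L$ at $(e_s,\theta_s^*)$. The terms $-\beta_s^*\partial_tL$ and $\beta_s^*\beta_s^{*\top}\partial_t\partial_{t'}L$ are i.i.d. over $s$, so the statements about their sums follow from Lemma S1 and (F2). The likelihood score for $\xi_s$ has mean zero, so (S1) bounds it.

The $b_s$-rows and the $\theta_s$-rows of $M_{st}$ are, respectively,
$$-\partial_tL\,I+\Big(\sum_{t'}\partial_t\partial_{t'}L\,f_{t'}^*\Big)\beta_s^{*\top}\qquad\text{and}\qquad-(\nabla_\theta\partial_tL)\,\beta_s^{*\top}.$$
Subtract $J(\theta_s^*)f_t^*\beta_s^{*\top}$ from the $b_s$-rows, and call the result $N_{st}$. A tangent vector $a$ satisfies $\sum_tf_t^*a_t^\top=0$, so $Ma=Na$.

Condition on $F^*$ and the parameters. The block rows of $N$ are then independent, and $\sum_t|EN_{st}|\prec1$ by Lemma S1(iv). For $s\ne s'$, condition also on $e_{s'}$ and apply (S1) to $e_s$. This gives $\sum_tN_{st}N_{s't}^\top\prec\sqrt T$. For $s=s'$ the sum is $O_\prec(T)$. Hence
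$$\|N\|^4\le|NN^\top|^2\prec ST^2+S^2T\le CST^2.$$

(ii) By (S1), the Hessian $\nabla_{\xi_s}^2V_s$ at the generating values is within $O_\prec(\sqrt T)$ of the Fisher information. It is therefore at least $cTI$, by Lemma S3.

On $\mathcal U\times\Xi$, each coordinate of the arguments of $L$ in $V_s$ moves by $O_\prec(\delta_s)$. The third-derivative bounds in Lemma S1 have three consequences.

- $\nabla^2_{\xi_s}V_s$ changes by $O_\prec(T\delta_s)$.
- The $(U,U)$ block of $\sum_{s\ge1}V_s$ changes by a matrix with absolute row sums $O_\prec(S\delta_1)$.
- Each $M_{st}$ changes by $O_\prec(\delta_1)$, so $M$ changes by $O_\prec(\delta_1\sqrt{ST})$ in norm.

The term $V_0$ adds $O_\prec(1)$ to the norm of the $(U,U)$ block and $O_\prec(\sqrt T)$ to that of the mixed block.

Finally consider $W$. Its $(b,b)$ block is positive semidefinite and its $(b,R)$ block has norm $O(\sqrt S)$. Its $(R,R)$ block is at least $-CS\delta_0I$, because $\tfrac12|R^{-1}|^2+\log|\det R|$ is minimized at $I$.

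So the two diagonal blocks of $\nabla^2V$ are at least $cSI$ and $cTI$, and the mixed block has norm $o(\sqrt{ST})$. This proves (ii). ∎

## S4 Ergodicity

Let $\mathcal H$ be the set of $(h,\lambda)$ such that, for every $t$,
$$\sum_s(1+|\beta_s^*|)^2(1+|e_{st}|)^2e^{-2h_{st}}\le C_1S,\qquad \sum_k(1+|f_t^*|)^2e^{-2\lambda_{kt}}\le S.$$
It is the product of a convex set for $h$ and a convex set for $\lambda$. The coefficients in the first sum are $O_\prec(1)$, and w.o.p. they add up to at most $CS$. For a large constant $C_1$, Lemma S1(i) and (F2) therefore show that, w.o.p. and for every $A$,
$$\pi(\mathcal H\mid U,\xi)\ge1-T^{-A}\qquad\text{for all }(U,\xi).\tag{S8}$$
Put $\mathcal G=\mathcal U\times\Gamma\Xi\times\mathcal H$.

With $r_s=y_s-Ub_s$ and $w_{st}=e^{-h_{st}}$, the complete-data score for $u_t$ is
$$Z_t=\sum_sb_sr_{st}w_{st}-\sum_kR_k(R_k^\top u_t)e^{-\lambda_{kt}}.\tag{S9}$$

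### S4.1 The chain stays in $\mathcal G$

**Lemma S6.** From any well placed $F$, the states after Steps 2 and 3 lie in $\mathcal G$ w.o.p. If the starting state lies in $\mathcal G$, the state after Step 1 also lies in $\mathcal G$ w.o.p.

*Proof.* Lemma S4 and (S8) cover Steps 1 and 2. For Step 3, put $a_t=u_t-f_t^*$, so that $|a_t|\le\delta$. Note that $\delta^2=S^{-1/2}$.

By Lemma S5(i) and Taylor's theorem, for $s\ge1$,
$$\nabla\bar V_s(\xi_s^*)=(Ma)_s+O_\prec(\sqrt T+T\delta^2).$$
The potential $\bar V_s$ is $cT$-strongly convex on $\Xi_s$. Its minimizer there is within $|\nabla\bar V_s(\xi_s^*)|/(cT)$ of $\xi_s^*$. By (F1), the draw in Step 1 satisfies $|\xi_s-\xi_s^*|\prec|(Ma)_s|/T+S^{-1/2}$. The entrywise and operator bounds on $M$ give, respectively,
$$\max_{s\ge1}|\xi_s-\xi_s^*|\prec\delta,\qquad \frac1S\sum_{s\ge1}|\xi_s-\xi_s^*|\prec S^{-1/2}.\tag{S10}$$

Given $(U,\xi)$, the paths $h_s$ are independent. The second sum in (S9) is $O_\prec(1)$, so (F2) gives
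$$Z_t=-\sum_{s\ge1}\nabla_{u_t}V_s(U,\xi_s)+O_\prec(\sqrt S).$$
Expand the sum around the generating values. By (S10), the term linear in $\xi-\xi^*$ is $O_\prec(\sqrt S)$, and the remainder is $O_\prec(S\delta^2)$. Lemma S5(i) then yields
$$Z_t=-Sj_ta_t+O_\prec(\sqrt S).$$

Let $\tilde u_t=R^{-1}f_t^{\rm new}$, where $R$ is the value before Step 3. This vector is Gaussian, with mean $u_t+P_t^{-1}Z_t$ and precision
$$P_t=\sum_sw_{st}b_sb_s^\top+\sum_ke^{-\lambda_{kt}}R_kR_k^\top.$$
To evaluate $P_t$, first replace $w_{st}$ by its conditional mean, using (F2). Next move $(r_s,\xi_s)$ to $(e_s,\xi_s^*)$, using Lemma S1(ii) and (S10). The resulting terms are i.i.d. with mean $\bar wI$. Hence $P_t=S\{\bar wI+O_\prec(\delta)\}$, and
$$\tilde u_t-f_t^*=(1-j_t/\bar w)\,a_t+O_\prec(S^{-1/2}).\tag{S11}$$

It remains to return to $\mathbb A$. We have $\sum_tf_t^*a_t^\top=0$, and $j_t$ is constant in $t$ up to a total error $O(\log^2T)$. So (S11) implies that
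$$\tilde R=\tilde U^\top F^*(F^{*\top}F^*)^{-1}=I+O_\prec(S^{-1/2}).$$
The new coordinates are $\tilde U\tilde R^{-\top}$, $R\tilde R$ and $b\tilde R$. Thus $|u_t^{\rm new}-f_t^*|\le(1-c)\delta+O_\prec(\delta^2)\le\delta$. Each $\xi_s$ moves by $O_\prec(S^{-1/2})$ from a point with $d_s\le\delta_s/10$, and $(h,\lambda)$ is unchanged. ∎

Apply Lemma S6 to a posterior draw. By Lemma S2 and the invariance of $\pi$, w.o.p. and for every $A$,
$$\pi(\mathcal G)\ge1-T^{-A}.\tag{S12}$$

### S4.2 Entropy contraction

**Lemma S7.** Let $\nu(z,x)$ be a positive density on a product set, with $\nabla_z\log\nu$ bounded. Suppose that the $z$-marginal satisfies $\operatorname{Ent}(\varphi)\le\alpha E[|\nabla\varphi|^2/\varphi]$. Suppose that, for each $z$ and each unit vector $a$, the variable $a^\top\nabla_z\log\nu(x\mid z)$ is sub-Gaussian with variance proxy $v$ under $\nu(\cdot\mid z)$. Then, for bounded $g=g(x)\ge0$,
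$$\operatorname{Ent}(E[g\mid z])\le2\alpha v\,E\operatorname{Ent}(g\mid z).$$

*Proof.* Put $\varphi=E[g\mid z]$, so that $\nabla\varphi=E[g\,\nabla_z\log\nu(x\mid z)\mid z]$. The variational formula for entropy gives, for $\tau>0$,
$$\tau\,a^\top\nabla\varphi\le\operatorname{Ent}(g\mid z)+\varphi v\tau^2/2.$$
Optimizing over $\tau$ and $a$ gives $|\nabla\varphi|^2/\varphi\le2v\operatorname{Ent}(g\mid z)$. Now integrate over $z$. ∎

Let $\pi^\circ=\pi(\cdot\mid\mathcal G)$. Let $E_i^\circ$ be conditional expectation under $\pi^\circ$ given the variables that Step $i$ holds fixed.

**Lemma S8.** W.o.p., every bounded $g\ge0$ satisfies
$$\operatorname{Ent}_{\pi^\circ}(E_2^\circ E_1^\circ E_3^\circ g)\le(1-c)\operatorname{Ent}_{\pi^\circ}(g).$$

*Proof.* All expectations are under $\pi^\circ$. The function $g_0=E_3^\circ g$ depends only on $(B,\theta,h,\psi,\lambda)$. Since $B=bR^{-1}$, it is a function of $x=(\xi,h,\lambda)$.

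We apply Lemma S7 twice. In both cases $z$ and the score are $\Gamma$-invariant, so we may check the hypotheses on the single copy $\xi\in\Xi$. By (S8), the density of $(U,\xi)$ there is proportional to $e^{-V}$ times a factor in $[1/2,1]$.

*First application: $z=U$.* Lemma S5(ii) and (F1) give $\alpha=C/S$. Fix $U$ and a unit tangent vector $a$. The score is the centred version of $X=\sum_ta_t^\top Z_t$.

By (S9) and the definition of $\mathcal H$, the gradient of $X$ in $(h,\lambda)$ has squared norm at most $CS$ on $\mathcal H$. Given $\xi$, the law of $(h,\lambda)$ is $c$-log-concave on this convex set. So $X$ is sub-Gaussian about its conditional mean, with proxy $CS$.

By (S8) and the Cauchy-Schwarz inequality, that conditional mean is within 1 of the unrestricted one, $-a^\top\nabla_UV(U,\xi)$. By Lemma S5(ii), the latter is $\sqrt{ST}$-Lipschitz in $\xi$. The density of $\xi$ given $U$ is at most twice a $cT$-log-concave density. Hence, for some constant $x_0$,
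$$P(|X-x_0|>\tau\mid U)\le Ce^{-c\tau^2/S}\qquad\text{for all }\tau>0.$$
This gives $v=CS$. By Lemma S7 and the chain rule $\operatorname{Ent}(g_0)=\operatorname{Ent}(E[g_0\mid U])+E\operatorname{Ent}(g_0\mid U)$,
$$E\operatorname{Ent}(g_0\mid U)\ge c\operatorname{Ent}(g_0).\tag{S13}$$

*Second application: $U$ fixed and $z=\xi_{1:S}$.* For fixed $U$, the function $g_1=E_1^\circ g_0$ depends on $(\xi_0,\lambda)$, and $g_2=E_2^\circ g_1=E[g_1\mid U,\xi_{1:S}]$. Here $\alpha=C/T$. The only interaction between $z$ and $(\xi_0,\lambda)$ is $W$, so the score is the centred version of $-b\{(R^\top R)^{-1}-I\}$. Its norm is at most $C\sqrt S\delta_0$, and Hoeffding's lemma gives $v=CS\delta_0^2$. Thus $\alpha v\to0$, and for large $T$,
$$\operatorname{Ent}(g_2\mid U)\le\tfrac12\operatorname{Ent}(g_1\mid U)\le\tfrac12\operatorname{Ent}(g_0\mid U).$$

Since $E[g_2\mid U]=E[g_0\mid U]$, the chain rule gives $\operatorname{Ent}(g_2)\le\operatorname{Ent}(g_0)-\tfrac12E\operatorname{Ent}(g_0\mid U)$. Now use (S13) and $\operatorname{Ent}(g_0)\le\operatorname{Ent}(g)$. ∎

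**Proof of Theorem 1.** By Lemmas S2 and S6, the chain is in $\mathcal G$ after one iteration, w.o.p. From that state, start a *restricted chain*, in which every draw is conditioned to stay in $\mathcal G$. This is the corresponding Gibbs sampler for $\pi^\circ$. The two chains can share every draw that falls in $\mathcal G$. By Lemma S6, they agree for $k$ iterations except with probability $kT^{-A'}$, where $A'$ is arbitrary.

Let $U_0$ be the initial value of $U$ in the restricted chain. After Steps 1 and 2, the law of $x=(\xi,h,\lambda)$ has density at most $e^{CS}$ with respect to $\pi^\circ(x\mid U_0)$, because $|W|\le CS$ on $\mathcal G$. The score (S9) is polynomially bounded on $\mathcal G$, so $\pi^\circ(x\mid U_0)\le e^{T^C}\pi^\circ(x)$.

Step 3 keeps a function of $x$ and redraws everything else. After it, the full state therefore has density at most $e^{T^C}$ with respect to $\pi^\circ$, and relative entropy at most $T^C$.

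Step $i$ acts on densities by $E_i^\circ$. By Lemma S8, each further iteration multiplies the relative entropy by at most $1-c$. Pinsker's inequality and (S12) give
$$\|\nu_k-\pi\|_{TV}\le T^Ce^{-ck}+(k+1)T^{-A'}.$$
Taking $A'=A+2$ proves the claim for $k\le T$. For $k>T$, use the bound at $k=T$, since total variation distance to $\pi$ does not increase. ∎

## S5 Algorithms for Steps 1 and 2

The parameter of block $s\ge1$ is $(\beta_s,\theta_s)$, and that of block 0 is $(G,\psi)$.

**Algorithm S1 (one block).**

1. Compute a pilot value. For $s\ge1$, regress $y_s$ on $F$ by least squares, and fit (S6) to the residual moments over $\Theta$. For $s=0$, compute $\hat m$ from the rows of $F$, and minimize $|\hat m-m(G,\psi)|$ over $\psi\in\Psi^K$ and $\|G\|,\|G^{-1}\|\le2$.
2. Let $\mathcal B$ be the set of admissible parameters within $\delta_s/4$ of the pilot. Draw the parameter uniformly from $\mathcal B$.
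3. Repeat the following $\lceil T^{\varepsilon/2}\rceil$ times.
   - (a) Generate the log-volatilities by $C_A\log T$ sweeps of single-site Gibbs sampling, started at their prior mean.
   - (b) Draw the parameter from its full conditional restricted to $\mathcal B$.
4. For $s=0$, apply a uniformly chosen signed permutation.

**Proof of Theorem 2.** We show that Algorithm S1 is within $T^{-A'}$ of the exact block draw, for any fixed $A'$, whenever $F$ is well placed. For block 0 we also require $\xi_s\in\Xi_s$ for $s\ge1$. Lemmas S4 and S6 show that the ideal chain meets these conditions w.o.p.

*The restriction to $\mathcal B$.* The maps $\beta_s\mapsto b_s$ and $G\mapsto GR$ are linear and distort distances by a factor of at most 2. Empirical moments computed with $U$ differ by $O_\prec(\delta)$ from those computed with $F^*$. By (S1), the latter are within $O_\prec(T^{-1/2})$ of their means. So (S5) and (S6) show that the pilot has $d_s\prec\delta$.

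Consequently, the image of $\mathcal B$ lies in $\Xi_s$ and contains all admissible points within $\delta_s/10$ of $\xi_s^*$. For $s=0$ this holds in one $\Gamma$-copy. By Lemma S4 and Part 4 of the algorithm, the restriction causes a negligible error.

*Part 3(a).* A single-site conditional has density proportional to $\exp\{ax-\varphi(x)\}$, where $\varphi''\ge Q_{tt}$ and $a$ is affine in the neighbours. Increasing $a$ by $\Delta$ raises every quantile by an amount in $[0,\Delta/Q_{tt}]$. Both bounds follow from monotone likelihood ratios, the upper one after shifting by $\Delta/Q_{tt}$.

Under the quantile coupling, a sweep thus contracts the supremum distance between two chains by the factor
$$\max_t\sum_{t'\ne t}\frac{|Q_{tt'}|}{Q_{tt}}\le\frac{2\phi}{1+\phi^2}\le1-c.$$
By (F1) and Pinsker's inequality, the two conditionals are also within $C|\Delta|$ in total variation. The expected initial distance from an exact draw is polynomial in $T$, by Lemma S1(i). Couple by quantiles for $O(\log T)$ sweeps, and maximally for one more. The error is then below any prescribed power of $1/T$.

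*The loop in Part 3.* Treat Part 3(a) as exact. Restrict each log-volatility to $[-\varepsilon'\log T,\ T^{\varepsilon'}]$. By Lemma S1(i), this restriction holds w.o.p. for every parameter in $\mathcal B$, so it can be imposed at a negligible coupling error.

Apply Lemma S7 with $z$ the parameter and $x$ the log-volatilities. Lemma S5(ii) and (F1) give $\alpha=C/T$. Every partial derivative of the score with respect to a log-volatility is at most $T^{C\varepsilon'}$, so $v\le T^{1+C\varepsilon'}$. Each repetition therefore multiplies the relative entropy by at most $1-T^{-C\varepsilon'}$. The initial relative entropy is polynomial in $T$, by Lemma S1(ii). For small $\varepsilon'$, the final error is smaller than any power of $1/T$.

*Cost.* Parts 1 and 3(b) use a bounded number of summary statistics, computed in $O(T)$ operations. A block thus costs $O(T^{1+\varepsilon/2}\log T)$. There are $S+1$ blocks, Step 3 costs $O(ST)$, and Theorem 1 requires $O(\log T)$ iterations.

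By the eigenvalue gap in Lemma S2, $O(\log T)$ subspace iterations from a Gaussian start compute $\hat F$ to any polynomial accuracy, with polynomially small failure probability. Each costs $O(ST)$. The result is well placed, which is all that the proof of Theorem 1 uses. Summing the costs, and the $O(S\log T)$ block errors, completes the proof. ∎

## S6 Inexact block updates

**Proof of Theorem 3.** Let $E_i$ be the counterpart of $E_i^\circ$ under $\pi$. In this section $\|\cdot\|$ is the $L^2(\pi)$ norm and $\|\cdot\|_\circ$ is the $L^2(\pi^\circ)$ norm.

Apply Lemma S8 to $1+\tau g$ and let $\tau\to0$. This shows that $E_2^\circ E_1^\circ E_3^\circ$ contracts variances under $\pi^\circ$ by the factor $1-c$. Hence
$$c\operatorname{Var}_{\pi^\circ}(g)^{1/2}\le\|g-E_2^\circ E_1^\circ E_3^\circ g\|_\circ\le\sum_i\|g-E_i^\circ g\|_\circ.$$
Conditional expectation minimizes the $L^2$ error, so $\|g-E_i^\circ g\|_\circ\le\|g-E_ig\|_\circ\le2\|g-E_ig\|$. With (S12), every $g$ with values in $[0,1]$ satisfies
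$$\operatorname{Var}_\pi(g)\le C\sum_{i=1}^3\|g-E_ig\|^2+T^{-A}.\tag{S14}$$

Next we show that rates are preserved under products and that defects add. Let $P'$ and $P''$ act on independent coordinates, with rate $\gamma$ and defects $\zeta'$ and $\zeta''$. Then
$$\begin{aligned}\operatorname{Var}(P'P''g)&=E''\operatorname{Var}'(P'P''g)+\operatorname{Var}''(P''E'g)\\&\le(1-\gamma)\{E''\operatorname{Var}'(P''g)+\operatorname{Var}''(E'g)\}+\zeta'+\zeta''\\&\le(1-\gamma)\operatorname{Var}(g)+\zeta'+\zeta''.\end{aligned}$$
The last line uses Jensen's inequality and the invariance of $P''$.

Write $P=P_1P_2E_3$, where $P_1$ and $P_2$ replace Steps 1 and 2. Apply the product bound conditionally and average. For $i=1,2$, this gives
$$\gamma\|g-E_ig\|^2\le\operatorname{Var}(g)-\operatorname{Var}(P_ig)+\zeta.\tag{S15}$$
Since $P_iE_i=E_i$, we also have $\|g-P_ig\|\le2\|g-E_ig\|$.

Put $g_3=E_3g$ and $g_2=P_2g_3$, so that $Pg=P_1g_2$. Let $\Delta=\operatorname{Var}(g_3)-\operatorname{Var}(Pg)$. By (S15), both $\|g_3-E_2g_3\|^2$ and $\|g_2-E_1g_2\|^2$ are at most $(\Delta+\zeta)/\gamma$. Moreover,
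$$\|g_3-E_1g_3\|\le\|g_2-E_1g_2\|+\|g_3-g_2\|\le3\sqrt{(\Delta+\zeta)/\gamma}.$$
Applying (S14) to $g_3$ gives $\operatorname{Var}(g_3)\le C(\Delta+\zeta)/\gamma+T^{-A}$. Rearranging, and using $\operatorname{Var}(g_3)\le\operatorname{Var}(g)$,
$$\operatorname{Var}(Pg)\le(1-c\gamma)\operatorname{Var}(g)+\zeta+c\gamma T^{-A}.$$
The function $Pg$ again takes values in $[0,1]$, so iterating proves the theorem. ∎

## S7 The lower bound for interweaving

**Proof of Theorem 4.** Let $x$ denote all variables other than $F$. Put $\bar\chi(x)=E_\pi[\chi\mid x]$ and $v=E_\pi\operatorname{Var}_\pi(\chi\mid x)$.

The statistic $\chi$ changes only in Step 3. In the stationary chain, let $\chi_i^-$ and $\chi_i^+$ be its values just before and after the $i$th such step, and let $x_i$ be the value of $x$ at that step. The change over $k$ iterations is
$$\sum_{i=1}^k\{\chi_i^+-\bar\chi(x_i)\}-\sum_{i=1}^k\{\chi_i^--\bar\chi(x_i)\}.$$
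The terms of the first sum are martingale differences. Those of the second are reverse martingale differences, because the future depends on the past only through $x_i$. This decomposition is of the type introduced by Lyons and Zheng (1988). Each sum has second moment $kv$, so the lag-$k$ autocorrelation is at least
$$1-2kv/\operatorname{Var}_\pi(\chi).\tag{S16}$$
We bound $v$ and $\operatorname{Var}_\pi(\chi)$ by averaging over the data. A posterior draw then has the prior distribution.

*Upper bound on $v$.* Let $F^+$ and $F^-$ be independent draws of $F$ given $(x,Y)$. Let $\Delta=F^+-F^-$, and let $\bar F$ be their average. Given $(x,Y)$, these two matrices are independent and Gaussian, and $\Delta$ has independent centred rows. By (F2), the conditional precision of every $f_t$ is at least $cSI$ w.o.p. On this event,
$$F^{+\top}F^+-F^{-\top}F^-=\Delta^\top\bar F+\bar F^\top\Delta$$
has second moment at most $CT/S$.

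Each $c_{jk}$ is a Lipschitz function of $F^\top F/T$ when the diagonal entries are at least $c$, which holds w.o.p. Since $\chi$ is bounded and is $\sqrt T$-Lipschitz in $(c_{jk})$, it follows that $Ev\le C/S$. Thus $Sv$ is bounded in probability.

*Lower bound on $\operatorname{Var}_\pi(\chi)$.* Consider the shear $F_2\mapsto F_2+aF_1$, $B_1\mapsto B_1-aB_2$, where subscripts denote columns. It has Jacobian 1, and it preserves $BF^\top$ and lower triangularity. Drawing $a$ with density proportional to the posterior at the sheared point is thus a Gibbs step.

The law of $a$ is Gaussian, with precision $|B_2|^2+\sum_tf_{1t}^2e^{-\lambda_{2t}}$, which is of order $T$ with probability tending to one. Its mean is $B_1^\top B_2-\sum_tf_{1t}f_{2t}e^{-\lambda_{2t}}$ divided by that precision, and so is $O_p(T^{-1/2})$. Hence $\alpha=\sqrt T\,a|F_1|/|F_2|$ is bounded in probability, and with probability tending to one its conditional density is at most $C$.

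Under the prior, every $\sqrt Tc_{jk}$ is bounded in probability. The shear adds $\alpha+o_p(1)$ to $\sqrt Tc_{12}$, and $o_p(1)$ to the others. Marking the new values with a tilde,
$$\tilde Z^2-Z^2=\alpha\big(\alpha+2\sqrt Tc_{12}\big)+o_p(1).$$
The density bound keeps both factors away from zero in probability. So for each $\varepsilon'>0$ there is $\tau>0$ such that $P(|\tilde\chi-\chi|<\tau)\le\varepsilon'$ for large $T$.

By Markov's inequality, $P(|\tilde\chi-\chi|\ge\tau\mid Y)\ge1/2$ with probability at least $1-2\varepsilon'$. Given $Y$, both $\chi$ and $\tilde\chi$ have the posterior law. On that event,
$$\operatorname{Var}_\pi(\chi)\ge\tfrac14E[(\tilde\chi-\chi)^2\mid Y]\ge\tau^2/8.$$
Substituting the two bounds into (S16) proves the theorem. ∎
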